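# Truth-Tracking with a Missing Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Gierasimczuk and Smets proved that conditioning and lexicographic revision are universal learning methods when all true data, and only those, are observed. We show that their theorem does not survive the loss of one observation. There is a countable epistemic space that is learnable under any finite number of omissions, but on which no agent with consistent beliefs obeying the AGM postulate of Inclusion tolerates a single omission, whatever its prior. Moreover, the basic AGM postulates, the supplementary ones, and the first Darwiche–Pearl postulate each cause a further strict loss of learning power. We characterize the spaces that conditioning and lexicographic revision still learn. Learnability with omissions is an arithmetical property, but the existence of a suitable prior for these two methods is $\Sigma^1_1$-complete as soon as one omission is allowed. On some computable space such priors exist and none is hyperarithmetical. Both methods remain universal on finite spaces and on negation-closed spaces.

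*Keywords:* Belief Revision, Formal Learning Theory, Incomplete Data, AGM Postulates, Truth-tracking

## Introduction

A policy of belief revision can be judged by whether it leads to the truth. Baltag, Gierasimczuk and Smets [6] call a policy *universal* if, given a suitable prior plausibility order, it identifies the actual world in every epistemic space where some learner can do so. They prove that conditioning and lexicographic revision are universal, provided that non-well-founded priors are admitted. In their setting, then, the AGM postulates [1] cost no learning power.

The theorem makes two assumptions about the data: everything observed is true, and every true observable is eventually observed. The first is relaxed in [6] for negation-closed spaces. In this paper we ask how far the second can be relaxed. We keep all data true, but allow up to $k$ true observables, or any finite number of them, to go unreported.

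Already for $k=1$ universality fails for every AGM method. The obstacle arises from pairs of worlds $t,s$ such that only one observable is true in $t$ and false in $s$. An AGM agent whose beliefs leave $s$ open will never settle on $t$ if that observable is lost. With complete data, a similar danger is avoided in [6] by a prior that has no most plausible world. We construct a space where this does not help. Every consistent belief set leaves some world open, and every world is dangerous in the way just described.

We then locate the loss more precisely. Four classes of spaces coincide for complete data: those learnable by conditioning, by AGM agents, by agents obeying only the basic AGM postulates, and by arbitrary learners. With one omission they form a strict hierarchy. We characterize the smallest class and prove that it is not Borel. Thus no arithmetical condition of the tell-tale kind can describe the spaces that have a suitable prior.

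Learning from incomplete texts is a classical topic [20, 10]; see also [15], and [18] for tell-tales that withstand corrupted data. These works do not consider belief-revision postulates. The learning power of belief revision was studied in [17, 19, 6], and [5] extends the universality of conditioning from identification to all solvable inductive problems, still with complete data. The negative results of [17, 6, 4] concern particular revision operators or well-founded priors. Ours hold for all priors and for all methods obeying the stated postulates, including methods that consult the entire history. To our knowledge, the effect of omissions on universality has not been determined before.

## 1. Notation and basic definitions

We work in the framework of [6].

**Definition 1.** An *epistemic space* $\mathbb S=(S,\mathcal O)$ consists of a non-empty set $S$ of worlds and a family $\mathcal O\subseteq\mathcal P(S)$ of observables, both at most countable. We write $\mathcal O_s=\{p\in\mathcal O\mid s\in p\}$ and assume that $\mathcal O_s\neq\mathcal O_t$ for $s\ne t$.

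A *plausibility space* $\mathbb B=(S',\mathcal O,\preceq)$ adds a total preorder on a non-empty set $S'\subseteq S$. Lower worlds are more plausible. The space is *standard* if $\preceq$ is well-founded. A *prior* is a total preorder on $S$.

We specify examples by listing the sets $\mathcal O_s$, and check that differently named observables are different sets of worlds.

### 1.1. Beliefs

A *proposition* is a finite Boolean combination of observables. The *belief set* of $\mathbb B$ is

$$\mathrm{Bel}(\mathbb B)=\{\varphi\mid \varphi \text{ is a proposition and } \exists w\in S'\ \forall u\preceq w\ \ u\in\varphi\}.$$

It is closed under finite intersections and under passing to larger propositions, and it does not contain $\emptyset$.

A world is a *model* of a belief set if it belongs to all its members. If $s$ is the only most plausible world, the belief set is $\mathrm{Th}(s)$, the set of propositions true in $s$. The only model of $\mathrm{Th}(s)$ is $s$.

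Call $\mathbb S$ *compact* if $\{\mathcal O_s\mid s\in S\}$ is a closed subset of the product space $2^{\mathcal O}$. Propositions correspond to relatively clopen sets. So in a compact space every family of propositions with the finite intersection property has a common world. In particular, every belief set has a model.

### 1.2. Streams with omissions

Throughout, $k\in\mathbb N\cup\{*\}$. A set is *$k$-small* if it has at most $k$ elements, and *$*$-small* if it is finite.

A *datum* is an observable or a pause $\top$, which is read as the proposition $S$. For a finite or infinite sequence $\sigma$ of data, $\mathrm{set}(\sigma)$ is the set of observables in it. For finite $\sigma$ we put $[\sigma]=\bigcap\mathrm{set}(\sigma)$, with $\bigcap\emptyset=S$. We only consider finite sequences with $[\sigma]\ne\emptyset$. The empty sequence is $\lambda$, and $\sigma p$ is $\sigma$ followed by $p$.

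**Definition 2.** A *$k$-stream for $s$* is an infinite sequence $\vec O$ of data with $\mathrm{set}(\vec O)=\mathcal O_s\setminus F$ for some $k$-small $F\subseteq\mathcal O_s$.

A *learning method* maps each finite data sequence to a subset of $S$, its *conjecture*. It *$k$-identifies* $\mathbb S$ if, for every $s$ and every $k$-stream for $s$, its conjecture is $\{s\}$ from some stage on. $\mathsf{Id}_k$ is the class of spaces that some method $k$-identifies.

Apart from pauses, $0$-streams are the sound and complete streams of [6]. Pauses only ensure that a stream exists when nothing is left to report. None of our counterexamples depends on them.

## 2. Learning with omissions

We first describe what an unrestricted learner can do.

**Definition 3.** We write $t\lhd_k s$ if $t\ne s$ and $\mathcal O_t\setminus\mathcal O_s$ is $k$-small. A world $s$ is *$k$-safe on* a finite set $D\subseteq\mathcal O$ if $s\in\bigcap D$ and no $t\in\bigcap D$ has $t\lhd_k s$.

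Fix an enumeration of $S$. Let $\mathrm{first}_k(\sigma)$ be the first world that is $k$-safe on $\mathrm{set}(\sigma)$, if there is one.

Thus $t\lhd_k s$ means that some $k$-stream for $t$ never refutes $s$. A safe world remains safe as long as it satisfies the data. The next lemma adapts Angluin's tell-tales [2] and the locking sequences of [7] to our setting.

**Lemma 1.** *$\mathbb S\in\mathsf{Id}_k$ iff, for every $s$ and every $k$-small $F\subseteq\mathcal O_s$, the world $s$ is $k$-safe on some finite $D\subseteq\mathcal O_s\setminus F$. In that case $\mathrm{first}_k$ converges to $s$ on every $k$-stream for $s$.*

*Proof.* [⇐] On a $k$-stream for $s$, the world $s$ is safe from some stage on. Let $u$ be one of the finitely many worlds enumerated before $s$. If some datum is false in $u$, then $u$ is never safe afterwards. Otherwise $s\lhd_k u$, so $u$ is never safe at all. Hence $\mathrm{first}_k$ converges to $s$.

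[⇒] Let $L$ $k$-identify $\mathbb S$. We fix $s$ and use induction on $|F|$. Put $A=\mathcal O_s\setminus F$.

There is a finite sequence $\sigma$ over $A\cup\{\top\}$ such that $L$ outputs $\{s\}$ on all its extensions over $A\cup\{\top\}$. Otherwise we could alternately append the next item of an infinite listing of $A\cup\{\top\}$ and pass to an extension on which the output is not $\{s\}$. This would give a $k$-stream for $s$ on which $L$ fails. Now

$$\text{if } t\in[\sigma] \text{ and } t\neq s, \text{ then } \mathcal O_t\setminus A \text{ is not } k\text{-small}. \tag{1}$$

Indeed, otherwise $\sigma$ followed by a listing of $(\mathcal O_t\cap A)\cup\{\top\}$ would be a $k$-stream for $t$ on which $L$ converges to $\{s\}$.

For each $p\in F$, the induction hypothesis for $F\setminus\{p\}$ gives a finite $D_p\subseteq A\cup\{p\}$ on which $s$ is safe. Let

$$D=\mathrm{set}(\sigma)\cup\bigcup_{p\in F}(D_p\setminus\{p\})\subseteq A.$$

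Suppose that $t\in\bigcap D$ and $t\lhd_k s$. For each $p\in F$ we have $t\notin\bigcap D_p$, and therefore $t\notin p$. So $\mathcal O_t\setminus A=\mathcal O_t\setminus\mathcal O_s$, which is $k$-small. This contradicts (1). The argument includes the base case $F=\emptyset$. ■

Call an observable $p$ a *mark* of $s$ if $s$ is $*$-safe on $\{p\}$. By Lemma 1, a space in which every world has infinitely many marks belongs to $\mathsf{Id}_*$.

**Lemma 2.** *Let $\sigma$ be an initial segment of a $k$-stream for $s$. Let $w\neq s$ be such that no $t\in[\sigma]$ has $t\lhd_k w$. If $w\in[\sigma]$ or $k=*$, then some datum after $\sigma$ is false in $w$.*

*Proof.* Since $s\in[\sigma]$, the set $\mathcal O_s\setminus\mathcal O_w$ is not $k$-small. So the stream contains one of its members, and infinitely many if $k=*$. If $w\in[\sigma]$, none of them occurs in $\sigma$. ■

## 3. Belief-revision methods and postulates

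On a fixed epistemic space, a belief-revision method together with a prior determines the following object.

**Definition 4.** An *agent* assigns to each $\sigma$ a plausibility space $\mathbb B_\sigma=(S^\sigma,\mathcal O,\preceq^\sigma)$, with $S^\lambda=S$. Its prior is $\preceq^\lambda$. Its conjecture after $\sigma$ is $\min_{\preceq^\sigma}S^\sigma$, and its belief set is $K_\sigma=\mathrm{Bel}(\mathbb B_\sigma)$. It is *standard* if every $\mathbb B_\sigma$ is standard.

Two methods are of special interest. *Conditioning*, $\mathtt{Cond}(\mathbb B,p)$, restricts $\mathbb B$ to $p$. *Lexicographic revision*, $\mathtt{Lex}(\mathbb B,p)$, puts the $p$-worlds strictly below the others and keeps the order within each of the two groups.

Write $K+p$ for the set of propositions that contain $\psi\cap p$ for some $\psi\in K$.

**Definition 5.** We consider the following postulates, for all $\sigma$ and all data $p,q$ that meet $[\sigma]$.

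- *Success:* $p\in K_{\sigma p}$.
- *Inclusion:* $K_{\sigma p}\subseteq K_\sigma+p$.
- *Preservation:* if $\emptyset\notin K_\sigma+p$, then $K_\sigma+p\subseteq K_{\sigma p}$.
- *Reciprocity:* if $q\in K_{\sigma p}$ and $p\in K_{\sigma q}$, then $K_{\sigma p}=K_{\sigma q}$.
- *(C1):* $S^\sigma\cap p\subseteq S^{\sigma p}$, and $\preceq^{\sigma p}$ agrees with $\preceq^\sigma$ on $S^\sigma\cap p$.

An agent is *basic* if it satisfies Success, Inclusion and Preservation. It is an *AGM agent* if always $S^\sigma\cap p\ne\emptyset$ and $K_{\sigma p}=\mathrm{Bel}(\mathtt{Cond}(\mathbb B_\sigma,p))$.

The other basic AGM postulates (closure, consistency and extensionality) are built into Definition 4. The definition of an AGM agent is the usual semantic form of the basic and supplementary postulates together [13]. It fixes the next belief set but leaves the next order otherwise free. Reciprocity is a known consequence of the full set of postulates [11]. Condition (C1) is the semantic form of the first postulate of Darwiche and Pearl [9].

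We record the standard facts that we need.

**Proposition 1.** *Every AGM agent is basic and satisfies Reciprocity. Conditioning and lexicographic revision give AGM agents satisfying (C1), and from the same prior they produce the same conjectures.*

*Proof.* Let ${\downarrow}w=\{u\in S^\sigma\mid u\preceq^\sigma w\}$. For an AGM agent, $K_{\sigma p}$ consists of the propositions containing ${\downarrow}w\cap p$ for some $w\in S^\sigma\cap p$. This gives Success.

If ${\downarrow}w\cap p\subseteq\varphi$, then $\varphi\cup(S\setminus p)\in K_\sigma$. This gives Inclusion.

If $\emptyset\notin K_\sigma+p$, then $p$ meets every ${\downarrow}w$. Given $\psi\supseteq{\downarrow}w$, choose $w'\in{\downarrow}w\cap p$. Then ${\downarrow}w'\cap p\subseteq\psi\cap p$, which gives Preservation.

For Reciprocity, take $w\in p$ and $w'\in q$ with ${\downarrow}w\cap p\subseteq q$ and ${\downarrow}w'\cap q\subseteq p$. The lower of the two, say $v$, lies in $p\cap q$, and ${\downarrow}v\cap p={\downarrow}v\cap q$. The order on this set determines both belief sets.

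Both methods are AGM and satisfy (C1) by definition. By induction on $\sigma$, lexicographic revision places $[\sigma]$, in its prior order, strictly below all other worlds. So both methods conjecture $\min_{\preceq^\lambda}[\sigma]$. ■

**Definition 6.** $\mathsf{Cond}_k$, $\mathsf{AGM}_k$ and $\mathsf{Basic}_k$ are the classes of spaces that are $k$-identified, respectively, by conditioning from some prior, by some AGM agent, and by some basic agent.

By Proposition 1,

$$\mathsf{Cond}_k\subseteq\mathsf{AGM}_k\subseteq\mathsf{Basic}_k\subseteq\mathsf{Id}_k.$$

Each class can only shrink as more omissions are allowed. The universality theorem of [6] says that all four coincide for $k=0$.

**Proposition 2.** *If $\lhd_k$ is empty, then conditioning $k$-identifies $\mathbb S$ from every linear prior of order type at most $\omega$.*

*Proof.* By Lemma 2 with $\sigma=\lambda$, each of the finitely many worlds below the actual one is eventually deleted. ■

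## 4. The cost of the AGM postulates

Inclusion prevents an agent from giving up a possibility while all new data agree with it.

**Lemma 3.** *Let an agent satisfy Inclusion, and let $w$ be a model of $K_\sigma$. As long as the data after $\sigma$ are true in $w$, the agent does not conjecture $\{t\}$ for any $t\ne w$. Consequently, if the agent $1$-identifies $\mathbb S$, then no $t\in[\sigma]$ has $t\lhd_1 w$.*

*Proof.* If $w\in p$, then $w$ is a model of $K_\sigma+p$, and hence of $K_{\sigma p}$. By induction $w$ remains a model, so the belief set is never $\mathrm{Th}(t)$. If $t\in[\sigma]$ and $t\lhd_1w$, then $\sigma$ followed by a listing of $\mathcal O_t\cap\mathcal O_w$ (with pauses if necessary) is a $1$-stream for $t$ on which the agent fails. ■

**Definition 7.** The space $\mathbb A$ has worlds $\alpha_n,\beta_n$ for $n\ge0$ and observables $a_m,b_m$ for $m\geq1$, where

$$\mathcal O_{\alpha_n}=\{a_m\mid 2^n\text{ divides }m\}\cup\{b_m\mid m\le n\},$$

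$$\mathcal O_{\beta_n}=\{b_m\mid 2^n\text{ divides }m\}\cup\{a_m\mid m\le n\}.$$

The observables are distinct: $a_m$ contains $\beta_n$ exactly when $n\ge m$, it contains only finitely many $\alpha_n$, and symmetrically for $b_m$.

**Theorem 1.** *The space $\mathbb A$ belongs to $\mathsf{Id}_*$, and conditioning $0$-identifies it from every prior of order type $\omega$. However, no agent satisfying Inclusion $1$-identifies $\mathbb A$. For every such agent there are a world $t$ and an observable $q\in\mathcal O_t$ such that the agent never conjectures $\{t\}$ on data from $\mathcal O_t\setminus\{q\}$.*

*Proof.* The only instances of $\lhd_*$ are $\alpha_j\lhd_*\alpha_n$ and $\beta_j\lhd_*\beta_n$ for $j>n$. So if $m$ is an odd multiple of $2^n$, then $a_m$ is a mark of $\alpha_n$ and $b_m$ is a mark of $\beta_n$. Hence $\mathbb A\in\mathsf{Id}_*$.

For $j>n$ we have $b_j\in\mathcal O_{\alpha_j}\setminus\mathcal O_{\alpha_n}$ and $a_j\in\mathcal O_{\beta_j}\setminus\mathcal O_{\beta_n}$. So $\lhd_0$ is empty, and Proposition 2 applies.

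In $2^{\mathcal O}$ the sequence $\mathcal O_{\alpha_n}$ converges to $\{b_m\mid m\ge1\}=\mathcal O_{\beta_0}$. Likewise $\mathcal O_{\beta_n}$ converges to $\mathcal O_{\alpha_0}$. Thus $\mathbb A$ consists of two convergent sequences and contains their limits, so it is compact. The initial belief set $K_\lambda$ therefore has a model, whether or not the prior is well-founded. By symmetry assume that this model is $\alpha_n$. Since

$$\mathcal O_{\alpha_{n+1}}\setminus\mathcal O_{\alpha_n}=\{b_{n+1}\},$$

Lemma 3 gives the claim with $t=\alpha_{n+1}$ and $q=b_{n+1}$. ■

The failure does not depend on the order of the data or on how often they are repeated. It is due to Inclusion: the other basic postulates together cost nothing.

**Proposition 3.** *Every $\mathbb S\in\mathsf{Id}_k$ is $k$-identified by a standard agent satisfying Success and Preservation.*

*Proof.* Let $S^\sigma=[\sigma]$. The agent has at most one *favourite* world, which is strictly most plausible. All other worlds are tied. The agent keeps its favourite as long as it satisfies the data. At every other stage, including the first, it takes $\mathrm{first}_k(\sigma)$ as favourite if this is defined, and has no favourite otherwise.

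Success is clear. For Preservation there are three cases. If the favourite satisfies $p$, the beliefs do not change. If it does not, then $\emptyset\in K_\sigma+p$. If there is no favourite, every member of $K_\sigma+p$ contains $[\sigma p]$ and so is believed.

The favourite is always safe, so by Lemma 2 a wrong favourite is eventually refuted. Once $\mathrm{first}_k$ has converged, the next choice is the actual world, which is then kept. ■

*Remark.* This agent is also conservative in the literal sense of [6, Definition 11]. Theorem 4 of [6], on conservative methods with well-founded priors, should therefore be read with Inclusion as a hypothesis, which is what its inductive step uses. Its corollary for AGM methods is unaffected.

Next we show that the supplementary postulates have a cost of their own.

**Definition 8.** Take two disjoint copies of $\mathbb A$, with sets of worlds $Z_1,Z_2$ and sets of observables $\Lambda_1,\Lambda_2$. The space $\mathbb A'$ has two further observables $p_1,p_2$ and four further worlds $u_1,u_2,d_0,d_1$.

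- A world of $Z_i$ satisfies its original observables and $p_i$.
- $\mathcal O_{u_1}=\{p_1,p_2\}\cup\Lambda_2$ and $\mathcal O_{u_2}=\{p_1,p_2\}\cup\Lambda_1$.
- $\mathcal O_{d_0}$ consists of the members of $\Lambda_1\cup\Lambda_2$ whose index is divisible by $3$, and $\mathcal O_{d_1}$ consists of the remaining members.

The observables are already distinguished by the worlds of $Z_1\cup Z_2$.

**Theorem 2.** *The space $\mathbb A'$ is $*$-identified by a standard basic agent. No agent satisfying Success, Inclusion and Reciprocity $1$-identifies it.*

*Proof.* We first determine $\lhd_*$. Within each $Z_i$ it is as in $\mathbb A$. In addition, $z\lhd_0u_2$ for $z\in Z_1$, and $z\lhd_0u_1$ for $z\in Z_2$. There are no other instances, for the following reasons.

- A world of $Z_i$ satisfies infinitely many members of $\Lambda_i$ with index divisible by $3$, and infinitely many others.
- No world other than $u_2$ satisfies all but finitely many members of $\Lambda_1$, and symmetrically for $u_1$.
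- Only $d_0$ and $d_1$ satisfy infinitely many members of both $\Lambda_1$ and $\Lambda_2$, and they share no observable.

So the worlds of $Z_i$ keep their marks, and $d_0,d_1$ are $*$-safe on $\emptyset$. For odd $m$, no world of $\mathbb A$ satisfies both $a_m$ and $b_m$. Hence each $u_i$ is $*$-safe on infinitely many disjoint pairs of observables. By Lemma 1, $\mathbb A'\in\mathsf{Id}_*$.

*A basic agent.* The agent places one world $w_\sigma$ strictly below all the others, which are tied. Put $w_\lambda=d_0$. If $w_\sigma\in p$, put $w_{\sigma p}=w_\sigma$. Otherwise put $w_{\sigma p}=\mathrm{first}_*(\sigma p)$ if this is defined. If it is not, choose $u_i$ when $p=p_i$, and the one of $d_0,d_1$ that satisfies $p$ when $p\in\Lambda_1\cup\Lambda_2$.

In all cases $w_{\sigma p}\in p$. If $w_\sigma\in p$, then $K_{\sigma p}=K_\sigma+p$, and otherwise $K_\sigma+p$ contains every proposition. So the agent is basic.

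By induction, no $t\in[\sigma]$ has $t\lhd_*w_\sigma$. Here we use that $d_0,d_1$ have no predecessors, and that no predecessor of $u_i$ satisfies $p_i$. By Lemma 2 every wrong conjecture is eventually refuted. Once $\mathrm{first}_*$ has converged, the next change of conjecture is to the actual world.

*The lower bound.* Suppose that an agent satisfying Success and Inclusion $1$-identifies $\mathbb A'$. The space is compact, being a finite union of compact parts. So the belief set $K_{p_1}$, held after the single datum $p_1$, has a model.

By Success, every model of $K_{p_1}$ lies in $p_1=Z_1\cup\{u_1,u_2\}$. Every world of $Z_1\cup\{u_2\}$ has a $\lhd_1$-predecessor in $Z_1\subseteq p_1$, and is therefore excluded by Lemma 3. So $u_1$ is the only model.

It follows that $K_{p_1}=\mathrm{Th}(u_1)$. Indeed, if some $\varphi\in\mathrm{Th}(u_1)$ were not believed, compactness would give a model outside $\varphi$. Symmetrically, $K_{p_2}=\mathrm{Th}(u_2)$. Thus $p_2\in K_{p_1}$ and $p_1\in K_{p_2}$, but $K_{p_1}\ne K_{p_2}$. Reciprocity fails. ■

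## 5. What conditioning can still learn

We now characterize $\mathsf{Cond}_k$, beginning with the priors that work.

**Definition 9.** A set $X\subseteq S$ *$k$-shadows* $s$ if there is a $k$-small $F\subseteq\mathcal O_s$ such that $X$ meets $\bigcap D$ for every finite $D\subseteq\mathcal O_s\setminus F$. A prior $\preceq$ is *$k$-suitable* if no world $s$ is $k$-shadowed by

$$P_s=\{t\ne s\mid t\preceq s\}.$$

For $t\neq s$, the set $\{s\}$ $k$-shadows $t$ iff $t\lhd_ks$. Hence for every $k$-suitable prior,

$$t\lhd_k s\quad\text{implies}\quad t\prec s. \tag{2}$$

**Lemma 4.** *The following are equivalent for a prior $\preceq$:*

1. *it is $k$-suitable;*
2. *conditioning from it $k$-identifies $\mathbb S$;*
3. *lexicographic revision from it $k$-identifies $\mathbb S$;*
4. *some agent with this prior that satisfies (C1) $k$-identifies $\mathbb S$.*

*Proof.* Assume item 1. Every $k$-stream for $s$ eventually contains a finite $D$ with $P_s\cap\bigcap D=\emptyset$. From then on conditioning conjectures $\{s\}$, which gives item 2. By Proposition 1, item 2 implies item 3, and item 3 implies item 4.

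Assume item 4. By (C1) and induction, $[\sigma]\subseteq S^\sigma$, and $\preceq^\sigma$ agrees with $\preceq$ on $[\sigma]$. Given $s$ and a $k$-small $F\subseteq\mathcal O_s$, take a stream listing $\mathcal O_s\setminus F$ and an initial segment $\sigma$ at which the conjecture is $\{s\}$. Then $s\prec t$ for every other $t\in[\sigma]$. So $P_s$ misses $\bigcap\mathrm{set}(\sigma)$, which gives item 1. ■

Thus no method obeying (C1) learns more than conditioning does.

Call $X\subseteq S$ *$k$-closed* if it contains every world that it $k$-shadows. The sets $\emptyset$ and $S$ are $k$-closed. So are intersections of $k$-closed sets, since shadowing is monotone in $X$.

The union of two $k$-closed sets is also $k$-closed. Suppose that $X\cup Y$ shadows $s$ with witness $F$. If $X$ missed $\bigcap D_1$ and $Y$ missed $\bigcap D_2$, for finite $D_1,D_2\subseteq\mathcal O_s\setminus F$, then $X\cup Y$ would miss $\bigcap(D_1\cup D_2)$. So one of $X,Y$ shadows $s$.

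We therefore have a topology. Let $C_k(s)$ be the closure of $\{s\}$ in it.

**Theorem 3.** *$\mathbb S\in\mathsf{Cond}_k$ iff no world $s$ is $k$-shadowed by $C_k(s)\setminus\{s\}$.*

The condition is the separation axiom $T_D$ for this topology. For complete data, the link between $T_D$ and learnability is known [8, 5]. The idea of ordering lexicographically by membership in closures also appears in [5].

*Proof.* [⇒] Let $\preceq$ be $k$-suitable. The set $\{t\mid t\preceq s\}$ is $k$-closed, because it is contained in $P_u$ for each $u$ outside it. Hence $C_k(s)\setminus\{s\}\subseteq P_s$, and this set does not shadow $s$.

[⇐] By assumption, each $C_k(s)\setminus\{s\}$ is $k$-closed. Enumerate $S$ as $s_0,s_1,\dots$ and write $C^i=C_k(s_i)$. Give each world $t$ the binary sequence whose $i$-th entry is $0$ if $t\in C^i$ and $1$ otherwise.

Distinct worlds $s,t$ get distinct sequences. Otherwise $t\in C_k(s)\setminus\{s\}$, so $C_k(t)\subseteq C_k(s)\setminus\{s\}$, although $s\in C_k(t)$.

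Order the worlds lexicographically by their sequences. Let $t\prec s_n$, and let $i$ be the first place where their sequences differ. Then $t\in C^i$ and $s_n\notin C^i$, so $i\ne n$. If $i>n$, then $t\in C^n$. Therefore

$$P_{s_n}\subseteq\bigl(C^n\setminus\{s_n\}\bigr)\cup\bigcup\{C^i\mid i<n,\ s_n\notin C^i\}.$$

The right-hand side is a $k$-closed set not containing $s_n$, so it does not shadow $s_n$. The prior is $k$-suitable. ■

For $k=0$ we have $C_0(s)=\{t\mid\mathcal O_t\subseteq\mathcal O_s\}$. The condition of Theorem 3 is then that of Lemma 1, and we recover the universality theorem of [6]. For $k\geq1$ the closure need not be reached in one step. On two familiar classes this does no harm.

**Proposition 4.** *Let $\mathbb S\in\mathsf{Id}_k$. If $\mathcal O$ is closed under complements, or if every $\mathcal O_s$ is finite, then $\mathbb S$ has a well-founded $k$-suitable prior. The second case includes all finite spaces.*

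*Proof.* The relation $\lhd_k$ is asymmetric, since otherwise a listing of $\mathcal O_s\cap\mathcal O_t$ would be a $k$-stream for two different worlds.

In the first case, complementation is a bijection between $\mathcal O_s\setminus\mathcal O_t$ and $\mathcal O_t\setminus\mathcal O_s$. So $\lhd_k$ is also symmetric, and hence empty. Apply Proposition 2.

In the second case, put $t\preceq s$ iff $|\mathcal O_t|\le|\mathcal O_s|$. Suppose that $P_s$ shadows $s$ with witness $F$. Taking $D=\mathcal O_s\setminus F$ gives $t\in P_s$ with $s\lhd_kt$. Then $\mathcal O_s\setminus\mathcal O_t$ is $k$-small and, by asymmetry, $\mathcal O_t\setminus\mathcal O_s$ is not. So $|\mathcal O_t|>|\mathcal O_s|$, a contradiction. ■

## 6. The complexity of suitable priors

We show that the criterion of Theorem 3 cannot be replaced by any Borel condition. All the spaces used for this will be learnable by standard AGM agents, because of the following fact.

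**Proposition 5.** *If $\mathbb S\in\mathsf{Id}_k$ and $\lhd_k$ is well-founded, then a standard AGM agent $k$-identifies $\mathbb S$.*

*Proof.* Fix a well-order $<$ of $S$ extending $\lhd_k$. Let $\mathbb B_\sigma$ order $[\sigma]$ as follows. First comes a world $w_\sigma$. Next comes $\mathrm{first}_k(\sigma)$, if it is defined and different from $w_\sigma$. The remaining worlds follow in the order $<$. Here $w_\lambda$ is the $<$-least world, and $w_{\sigma p}$ is the first $p$-world of $\mathbb B_\sigma$. This defines a standard AGM agent.

By induction, $w_\sigma$ is safe on $\mathrm{set}(\sigma)$: either it was already safe at the previous stage, or it is the $<$-least element of $[\sigma]$. By Lemma 2, a wrong conjecture is eventually refuted. Once $\mathrm{first}_k$ has converged, the actual world is in first or second place. If it is second, it becomes first at the next refutation, and it stays first. ■

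The next construction turns a system of constraints on an order into an epistemic space.

**Definition 10.** Let $V$ be a non-empty countable set, and let $c:V\times\mathbb N\to V$ satisfy $c(v,n)\ne v$ for all $v,n$. A total preorder on $V$ *respects* $c$ if, for every $v$, we have $v\prec c(v,n)$ for all but finitely many $n$.

The space $\mathbb S_c$ has worlds $x_v$ and $y_{v,n,j}$, for $v\in V$ and $1\le j\le n$. Its observables are $e_{v,m}$, for $v\in V$ and $m\in\mathbb N$. Fix a partition of $\mathbb N$ into infinite sets $N(z)$, one for each world $z$, and put

$$\mathcal O_{x_v}=\{e_{v,m}\mid m\in\mathbb N\},$$

$$\mathcal O_{y_{v,n,j}}=\{e_{v,m}\mid m<j\}\ \cup\ \Bigl\{e_{c(v,n),m}\Bigm| m\in\bigcup_{i=j}^{n}N(y_{v,n,i})\Bigr\}.$$

The observables are distinct. The world $x_v$ separates those with first index $v$ from the others, and $y_{v,m+1,m+1}$ separates $e_{v,m}$ from $e_{v,m'}$ for $m'>m$. That distinct worlds satisfy different observables is checked in the next proof.

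**Lemma 5.** *The space $\mathbb S_c$ has the following properties.*

1. *The relation $\lhd_0$ is empty, and a standard AGM agent $*$-identifies $\mathbb S_c$.*
2. *Every $1$-suitable prior, restricted to the worlds $x_v$, gives a preorder on $V$ that respects $c$.*
3. *If a well-order of $V$ respects $c$, then some well-order of the worlds is $*$-suitable.*

*Proof.* For each $v$ and each $n\geq1$, call the sequence

$$y_{v,n,n},\ y_{v,n,n-1},\ \dots,\ y_{v,n,1},\ x_{c(v,n)}$$

a *chain*. Write $z\sqsubset z'$ if $z$ comes before $z'$ in some chain. This is a well-founded strict partial order.

The only observable that is true in $y_{v,n,j}$ and false in the next world of its chain is $e_{v,j-1}$. This observable is false in all later worlds of the chain.

Define the *home* of a world by $h(x_v)=v$ and $h(y_{v,n,j})=c(v,n)$. All worlds of a chain have the same home. The *own observables* of $z$ are the $e_{h(z),m}$ with $m\in N(z)$. We claim:

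> (†) Let $e_{w,m}$ be an own observable of $z$, and let $z'\ne z$ satisfy it. Then either $z\sqsubset z'$, or $z'=y_{w,n,j}$ with $n\ge j>m$.

Indeed, there are three ways for $z'$ to satisfy $e_{w,m}$. It may be $x_w$, and then $z\sqsubset z'$ because $h(z)=w$. It may be $y_{w,n,j}$ with $j>m$. Or it may be $y_{v,n,j}$ with $c(v,n)=w$ and $m\in N(y_{v,n,i})$ for some $i\ge j$. In the last case $z=y_{v,n,i}$, so again $z\sqsubset z'$.

*Item 1.* Let $z\neq z'$, and suppose that $\mathcal O_z\setminus\mathcal O_{z'}$ is finite. Then $z'$ satisfies own observables of $z$ with arbitrarily large $m$, so (†) gives $z\sqsubset z'$. Conversely, if $z\sqsubset z'$, then $\mathcal O_z\setminus\mathcal O_{z'}$ is finite and non-empty. Thus distinct worlds satisfy different observables, $\lhd_0$ is empty, and $\lhd_*$ equals $\sqsubset$.

Own observables are marks. Indeed, let $z'\sqsubset z$ and $w=h(z)$. The first alternative of (†) fails by asymmetry. The second fails because $h(z')=w\ne c(w,n)$. So $\mathbb S_c\in\mathsf{Id}_*$, and Proposition 5 applies.

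*Item 2.* Let $\preceq$ be $1$-suitable, and fix $v$. There is a finite $D\subseteq\mathcal O_{x_v}$ such that $x_v$ is strictly below every other world of $\bigcap D$. For all large $n$ we have $y_{v,n,n}\in\bigcap D$. Consecutive worlds of a chain are related by $\lhd_1$. So (2) gives, for all large $n$,

$$x_v\prec y_{v,n,n}\prec\dots\prec y_{v,n,1}\prec x_{c(v,n)}.$$

*Item 3.* Let the well-order $<$ of $V$ respect $c$. Order the worlds first by their homes, and within each home by a well-order extending $\sqsubset$.

Let $z$ have home $w$, and let $F$ be finite. Choose an own observable $e_{w,m}\notin F$ of $z$, with $m$ so large that $w<c(w,n)$ for all $n>m$. By (†), every other world in $e_{w,m}$ either follows $z$ in a chain or has a later home. So $P_z$ misses $e_{w,m}$, and the order is $*$-suitable. ■

**Theorem 4.** *For every $k\in\{1,2,\dots\}\cup\{*\}$,*

$$\mathsf{Cond}_k\subsetneq\mathsf{AGM}_k\subsetneq\mathsf{Basic}_k\subsetneq\mathsf{Id}_k.$$

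*Each separation is witnessed by a space that belongs to the larger class for $k=*$ and does not belong to the smaller class for $k=1$.*

*Proof.* For the first separation, take $V=\{0,1\}$ and $c(v,n)=1-v$. No preorder respects $c$. By Lemmas 4 and 5, $\mathbb S_c\in\mathsf{AGM}_*\setminus\mathsf{Cond}_1$. The second separation follows from Theorem 2 and Proposition 1, and the third from Theorem 1. ■

To measure complexity, we code a space with infinitely many worlds and observables by its incidence matrix. This is an element of $2^{\mathbb N\times\mathbb N}$ with distinct rows and distinct columns. A space is *computable* if it is given by a computable code.

A *tree* is a non-empty subset of $\mathbb N^{<\omega}$ closed under initial segments. We use two classical results.

- The set of trees with an infinite path is $\Sigma^1_1$-complete under continuous reductions, and hence not Borel [16, §27.A].
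- There is a computable tree with an infinite path but no hyperarithmetical infinite path (Kleene; see [21, Ch. 16]).

The reduction below combines two familiar devices. One is a tree in which each node is the limit of its children, as in [3]. The other is closing a tree upwards under pointwise domination.

**Lemma 6.** *From a tree $T$ one can uniformly compute a function $c=c_T$, and a code of $\mathbb S_c$, with the following properties.*

1. *If $T$ has an infinite path, then $\mathbb S_c$ has a $*$-suitable well-ordered prior.*
2. *If $\preceq$ is a $1$-suitable prior on $\mathbb S_c$, then $T$ has an infinite path computable from the Turing jump of $T\oplus{\preceq}$.*

*Proof.* Let $V=\mathbb N^{<\omega}$, with root $\lambda$. Let $T^+$ consist of the strings $\tau$ for which some $\rho\in T$ of the same length has $\rho(i)\le\tau(i)$ for all $i$. Put

$$c(\tau,n)=\begin{cases}\tau n&\text{if }\tau\in T^+,\\ \lambda&\text{otherwise.}\end{cases}$$

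Since $\lambda\in T^+$, we always have $c(\tau,n)\ne\tau$. Membership in $T^+$ is decided by a finite search in $T$. The names of worlds and observables do not depend on $T$. So, with fixed computable enumerations and a fixed computable partition, the code of $\mathbb S_c$ is uniformly computable from $T$.

*Item 1.* Let $f$ be a path of $T$, and put

$$H=\{\tau\mid\tau(i)\ge f(i)\text{ for all }i<|\tau|\}.$$

Then $\lambda\in H\subseteq T^+$. Well-order $V$ by listing first $V\setminus H$ and then $H$, so that within each part strings precede their proper extensions.

If $\tau\in H$, then $c(\tau,n)=\tau n\in H$ for all $n\ge f(|\tau|)$. If $\tau\notin H$, then $c(\tau,n)$ is either $\lambda\in H$ or $\tau n\notin H$. In all these cases $c(\tau,n)$ comes after $\tau$. So the order respects $c$, and Lemma 5(3) applies.

*Item 2.* By Lemma 5(2), the induced preorder on $V$ respects $c$. Every $\tau\succeq\lambda$ belongs to $T^+$, since otherwise $\tau\prec c(\tau,n)=\lambda$ for some $n$. Hence every $\tau\succeq\lambda$ has a child $\tau n\succ\tau$.

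Start at $\lambda$ and always choose the least such $n$. This gives a function $g$, computable from $\preceq$, all of whose initial segments belong to $T^+$. The tree

$$\{\rho\in T\mid\rho(i)\le g(i)\text{ for all }i<|\rho|\}$$

is therefore infinite and finitely branching. By König's lemma it has an infinite path. Its branching is bounded by $g$, so the jump of $T\oplus g$ decides whether a node has extensions of every length. Hence this jump computes the leftmost path. ■

**Theorem 5.** *For every $k\in\{1,2,\dots\}\cup\{*\}$, the set of codes of spaces in $\mathsf{Id}_k$ is arithmetical, while the set of codes of spaces in $\mathsf{Cond}_k$ is $\Sigma^1_1$-complete. No Borel condition on codes is both necessary for $\mathsf{Cond}_*$ and sufficient for $\mathsf{Cond}_1$.*

*Proof.* The condition of Lemma 1 quantifies only over worlds, observables and finite sets of observables, so it is arithmetical. Likewise, $k$-suitability is arithmetical in the code and the prior. By Lemma 4, $\mathsf{Cond}_k$ is therefore $\Sigma^1_1$.

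The continuous map of Lemma 6 sends trees with an infinite path into $\mathsf{Cond}_*$, and all other trees outside $\mathsf{Cond}_1$. So every set of codes between these two classes is $\Sigma^1_1$-hard. ■

**Theorem 6.** *There is a computable epistemic space on which:*

1. *every prior of order type $\omega$ is $0$-suitable;*
2. *a computable learning method $*$-identifies the space;*
3. *some well-ordered prior is $*$-suitable;*
4. *no hyperarithmetical prior is $1$-suitable.*

*Proof.* Apply Lemma 6 to Kleene's tree. Item 1 follows from Lemma 5(1) and Proposition 2. Item 3 is Lemma 6(1). Item 4 follows from Lemma 6(2), since the hyperarithmetical sets are closed under the jump and under Turing reducibility.

For item 2, conjecture the first world that satisfies all the data and has an own observable among them. If there is no such world, output $\emptyset$. Each observable is an own observable of at most one world, which can be computed from it, so this method is computable. Every candidate is $*$-safe, and the actual world is a candidate from some stage on. The first part of the proof of Lemma 1 now gives convergence. ■

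## 7. Conclusions and perspectives

The completeness assumption in the universality theorem of [6] cannot be weakened by even one observation on the class of all epistemic spaces. With omissions, the basic AGM postulates, the supplementary postulates and (C1) successively restrict what can be learned. For conditioning and lexicographic revision, the existence of a suitable prior becomes a $\Sigma^1_1$-complete problem. A computable space on which any enumeration serves as a prior for complete data may require a non-hyperarithmetical prior once a single datum can be lost.

These results concern agents who revise their beliefs about the world by the proposition observed. One can instead enlarge each world by a specification of what will be omitted, and read a datum as "$p$ will be reported". The streams then become complete, which is the setting of [5]. The distinction is a qualitative counterpart of that between naive and sophisticated conditioning in probability [14]. The proof of Theorem 1 uses only belief sets. So if an agent of the enlarged kind has consistent beliefs and succeeds on $\mathbb A$, its beliefs about the original worlds must violate Inclusion.

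Two questions remain open. Our counterexamples are infinite and not negation-closed, as Proposition 4 requires. They are also not closed under intersections, and we have not determined what happens on intersection-closed spaces. We have also given only a sufficient condition for membership in $\mathsf{AGM}_k$. It would be interesting to characterize this class and to decide whether it is Borel.
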